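# Representation Thresholds for Collective Agreement in Multi-Winner Voting with Argumentative Ballots

Claude

*Autonomous unpublished manuscript*

## Abstract

With argumentative ballots (Arisaka and Ono 2026), voters who pool their arguments can approve candidates that none of them approves alone. Yet the known representation guarantees protect a group only if a full quota of its members already agree individually. We ask how large a group must be to earn seats through collective agreement.

*Conceptually*, we describe a group's agreement on a slate by its *dissent pattern*: the subgroups in which no coalition approves the slate. We consider all cohesion notions that depend only on this pattern and on the sizes of the electorate, slate and committee, and that are preserved under disjoint replication.

*Theoretically*, we prove four results for this class. *First*, every pattern has a sharp population threshold, given by a maximum of harmonic means. Below it, not even one seat can be guaranteed, however large the committee. Above it, claims to a constant fraction of all seats can be met. *Second*, for claims to any one number $l$ of the $k$ seats, a truncated form of the formula gives the optimal quota up to an absolute constant, for all patterns at once. *Third*, serving all $l$ together costs a factor $\Theta(\log k)$ in the truncation parameter. *Fourth*, we give an always satisfiable axiom that implies both known guarantees and equals Droop-EJR on approval ballots. For claims to two or more seats by less than the whole electorate, it is, up to ties, the strongest axiom in the class that is compatible with Droop-JR.

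## 1 Introduction

Proportional representation rests on a quota, which tells a group how large it must be to receive a given number of seats. For approval ballots the quota is well understood. A group that forms an $l/k$ fraction of the electorate and agrees on $l$ candidates can be guaranteed $l$ representatives among the $k$ winners (Aziz et al. 2017).

Arisaka and Ono (2026) replaced approval ballots by attack graphs on the candidates. A set of voters approves the grounded extension of the union of its graphs, so agreement can be created by pooling. For example, let $c$ be a project that faces two objections $b_1,b_2$, and suppose that Ann and Ben can each answer one of them using $r$.

| | Attacks | Approved |
|---|---|---|
| Ann | $b_1\to c,\ b_2\to c,\ r\to b_1$ | $r,b_2$ |
| Ben | $b_1\to c,\ b_2\to c,\ r\to b_2$ | $r,b_1$ |
| Together | all four | $r,c$ |

Arisaka and Ono asked how cohesion and justified representation should be defined for such ballots. They proved two existence theorems and an impossibility theorem, and left the boundary between them open. Both existence theorems concern groups in which a full quota of voters approve the same candidates one by one (see Section 2). Agreement like that of Ann and Ben on $c$ therefore earns nothing so far.

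We determine what such agreement can earn. Instead of adjusting the parameters of one cohesion notion, we optimise over a whole class of notions. After preliminaries in Section 2, we contribute the following.

1. We introduce *dissent patterns* and *cohesion schemes*. A scheme judges a claim by its pattern, its number of seats and the size of the electorate, and is preserved under disjoint replication (**Sections 3.1 and 3.2**).
2. We define the *harmonic quota* of a pattern (**Section 3.3**). For claims to any one number of seats, no satisfiable scheme can go below this quota, and a single scheme attains it up to an absolute constant for all patterns (**Theorems 1 and 2**).
3. We show that meeting claims of all sizes together costs a logarithmic factor, and that this cost is unavoidable (**Theorems 3 and 4**). Approval ballots have no such cost.
4. We determine, for every pattern, the exact population share at which guarantees become possible in large committees (**Theorem 5**). It is $0$ for ordinary agreement. It is $1/2$ for groups made of separate pairs like Ann and Ben, so no scheme can promise such a minority even one seat.
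5. We give a conservative extension of Droop-EJR and prove that it is always satisfiable. For claims to at least two seats by less than the whole electorate, no scheme compatible with Droop-JR goes beyond it, except at ties (**Theorems 6 and 7**).

Our existence theorems hold for every assignment of approval sets to coalitions, so they also cover other argumentation semantics and other ways of pooling. The impossibility theorems already hold for grounded semantics, with no bound on the numbers of voters and candidates. We make no claims about running time.

### Related work

*Approval-based multi-winner voting.* JR and EJR are due to Aziz et al. (2017). Janson (2018) studies population thresholds of election methods, and Casey and Elkind (2025) treat the Droop versions of the axioms. Masařík, Pierczyński and Skowron (2024) derive entitlements from what competing voters could obtain. Dong and Peters (2026) characterise strongest axioms within a class. In these works, approvals belong to individuals. Theorems 3 and 6 use the greedy cohesive rule of Peters, Pierczyński and Skowron (2021). Its usual analysis relies on the selected groups being disjoint, which fails here.

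*Stability and public goods.* Theorem 2 uses an equilibrium in the spirit of Lindahl prices and proportional fairness (Fain, Goel and Munagala 2016). We round it by recursing on poorly served voters, an idea taken from Jiang, Munagala and Wang (2020). We derive the utilities in this equilibrium from dissent patterns by convex duality.

*Induced matchings.* The value $1/2$ for pairs corresponds to the known threshold for packing arbitrarily many induced matchings in a graph, studied by Fox, Huang and Sudakov (2017). Lemma 2 extends their Kneser-graph construction to arbitrary patterns. For pairs, our greedy sequences are the ordered Ruzsa–Szemerédi graphs of Behnezhad and Ghafari (2024).

*Argumentation and voting.* Bernreiter et al. (2024) study representation with individual approvals over one fixed framework. The model of pooled ballots and the notion of representation used here are those of Arisaka and Ono (2026). We do not classify their cohesion notions, which count eligible subsets and are not schemes in our sense.

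## 2 Technical Preliminaries

**Grounded acceptance.** In a directed graph of attacks, a set *defends* a vertex if it attacks all attackers of that vertex. The *grounded extension* is the least set that contains every vertex it defends. It defends its own members and has no internal attacks. It contains all unattacked vertices, and is empty if there are none (Dung 1995).

**Argumentative ballots.** A *profile* $(V,C,B,k)$ has voters $V$, candidates $C$, a ballot $(C,R_v)$ for each voter, and $1\le k\le |C|$. A *winner set* is a size-$k$ subset of $C$. A *coalition* is a non-empty set $X\subseteq V$. It *approves* the members of the grounded extension $B^\forall_X$ of $(C,\bigcup_{v\in X}R_v)$. An approval ballot is encoded by a self-attack on each non-approved candidate.

A set $W\subseteq C$ *$l$-represents* $S\subseteq V$ if $|W\cap B^\forall_X|\ge l$ for some coalition $X\subseteq S$.

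**Known guarantees.** Arisaka and Ono call a coalition $X$ *$l$-eligible* if $|B^\forall_X|\ge l$. They call $S$ *$(l,a,b)$-cohesive* if three conditions hold:

- some $l$-eligible subset of $S$ has at least $2^{l|V|/k}-1$ subsets that are $l$-eligible;
- the $l$-eligible subsets of $S$ have at least $a$ approved candidates in common;
- every coalition in $S$ approves at least $b$ candidates.

Given $h(l)=(a_l,b_l)$ with $0\le a_l,b_l\le l$, the axiom ArgEJR-Spot requires every $(l,a_l,b_l)$-cohesive set to be $l$-represented. ArgJR requires this for $l=1$. They prove that ArgJR is satisfiable for every $h$, and ArgEJR-Spot for the *robust* choice $h(l)=(l,l)$.

The first condition forces its witness to have at least $l|V|/k$ members. The definitions therefore give two facts.

- **(F1)** An $(l,l,l)$-cohesive set has at least $l|V|/k$ members, and some $l$ candidates are approved by each member individually.
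- **(F2)** Every $(1,a_1,b_1)$-cohesive set contains at least $|V|/k$ voters who leave a common candidate unattacked. Conversely, any such set of voters is $(1,a_1,b_1)$-cohesive.

For approval ballots, *Droop-EJR* requires $l$-representation of every set of more than $l|V|/(k+1)$ voters who approve $l$ common candidates.

We write $y(X)=\sum_{v\in X}y_v$, and use $a/0=\infty$ for $a>0$.

## 3 Cohesion from Collective Agreement

### 3.1 Conceptualisation

A *slate* is a non-empty set of candidates. Electing a slate $T$ for one group also serves any other group that contains a coalition approving $T$. It therefore matters how far other groups can overlap the first without being served.

**Definition 1 (Dissent pattern).** A *pattern* is a pair $P=(Z,D)$, where $Z$ is a finite non-empty set and $D$ is a non-empty family of subsets of $Z$ that is closed under taking subsets. Members of $D$ are *dissenting*. We write $|P|=|Z|$ and identify isomorphic patterns.

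For a coalition $S$ and a slate $T$, the pattern $\mathrm{pat}(S,T)$ has ground set $S$. A set $I\subseteq S$ is dissenting if no coalition $X\subseteq I$ has $T\subseteq B^\forall_X$.

**Example 1.**

- In a *unanimous* pattern, each member approves the slate alone, so $D=\{\emptyset\}$.
- In the *panel* $P_{m,d}$, with $0\le d<m$, there are $m$ members and the dissenting sets are those of size at most $d$. Ann and Ben form $P_{2,1}$ for the slate $\{c\}$.
- In a *consultation*, there are one expert and $m$ residents. Approval needs the expert and at least one resident.

Every pattern arises from argumentative ballots (Lemma 1).

### 3.2 Cohesion schemes

Let $tP$ consist of $t$ disjoint copies of $P$, where a set is dissenting if its intersection with each copy is dissenting. It describes $t$ communities that each reach agreement in the same way.

**Definition 2 (Scheme).** A *scheme* is a set $\mathcal E$ of triples $(P,n,l)$, where $P$ is a pattern and $n\ge|P|$ and $l\ge1$ are integers, such that
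$$(P,n,l)\in\mathcal E\ \Longrightarrow\ (tP,tn,l)\in\mathcal E\qquad\text{for all integers }t\ge1.$$
In a profile, $(S,T)$ is an *$\mathcal E$-claim* if $(\mathrm{pat}(S,T),|V|,|T|)\in\mathcal E$.

A scheme may be chosen differently for each $k$. It need not be monotone or computable. For unanimous patterns, the replication condition is ordinary homogeneity: scaling the group and the electorate together preserves an entitlement.

### 3.3 Harmonic quota and residue

Let $\mathrm{conv}(D)$ be the convex hull of the indicator vectors of the dissenting sets. A point $p\in\mathrm{conv}(D)$ lists the probabilities with which the members belong to a random dissenting set.

**Definition 3 (Harmonic quota).** For $P=(Z,D)$ and $0<K\le\infty$, let
$$\omega_K(P)=\min_{p\in\mathrm{conv}(D)}\sum_{v\in Z}\min\Big(\frac1{p_v},K\Big),\qquad Q_K(P)=\frac{|P|}{\omega_K(P)}.$$

Thus $Q_K(P)$ is the largest possible harmonic mean of the numbers $\max(p_v,1/K)$.

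To see why this quantity appears, imagine many groups of the same kind that overlap only in dissenting sets. A member $v$ can then be shared among a fraction $p_v$ of the groups. Counting shared voters only once shows that an electorate of size about $\sum_v1/p_v$ has room for all the groups.

*In Example 1, a unanimous pattern has $Q_K=1/K$, so $Q_{k/l}$ is the Hare share $l/k$. A panel has $Q_\infty=d/m$. For a consultation, minimising $1/x+m/(1-x)$ over $0<x<1$ gives $Q_\infty=(m+1)/(1+\sqrt m)^2$.*

**Definition 4 (Residue).** For $j\ge1$, let
$$\mathrm{res}_j(P)=\min_{I_1,\dots,I_j\in D}\big|Z\setminus(I_1\cup\dots\cup I_j)\big|.$$

**Proposition 1 (Basic properties).** For every pattern $P$:

1. $Q_K(tP)=Q_K(P)$ and $\mathrm{res}_j(tP)=t\cdot\mathrm{res}_j(P)$.
2. $Q_K(P)\le Q_{K/c}(P)\le c\,Q_K(P)$ for $c\ge1$.
3. $Q_K(P)\to Q_\infty(P)$ as $K\to\infty$.

By the first item, all the sets of triples defined below are schemes.

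## 4 Justified Representation

### 4.1 Justified representation axioms

**Definition 5 (Axioms).** A winner set *provides*:

- *$\mathcal E$-JR* if it $|T|$-represents $S$ for every $\mathcal E$-claim $(S,T)$;
- *ResEJR* if it provides $\mathcal E$-JR for the scheme of all $(P,n,l)$ with $l\le k$ and
$$\mathrm{res}_{k+1-l}(P)>\frac{l\,n}{k+1};$$
- *JR at quota $q$* if it $1$-represents every set of more than $q|V|$ voters who leave a common candidate unattacked. The case $q=1/(k+1)$ is *Droop-JR*.

A scheme $\mathcal E$ is *$k$-satisfiable* if every profile with $k$ winners has a winner set providing $\mathcal E$-JR.

*Let $k=9$, and suppose that a group's pattern for a two-candidate slate consists of copies of $P_{100,1}$. No member approves the slate alone. Each copy has residue $\mathrm{res}_8=92$, so ResEJR gives the group two representatives once its share exceeds $5/23$. A unanimous group needs more than $1/5$.*

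### 4.2 Representation correspondence results

**Proposition 2 (Correspondence).** On encoded approval profiles, ResEJR is equivalent to Droop-EJR. On all profiles, ResEJR implies Droop-JR, ArgJR for every $h$, and ArgEJR-Spot for the robust $h$.

### 4.3 Existence results for the harmonic quota

No satisfiable scheme can go below the harmonic quota for any pattern.

**Theorem 1 (Necessity).** If $\mathcal E$ is $k$-satisfiable and $(P,n,l)\in\mathcal E$, then
$$\frac{|P|}{n}\ \ge\ Q_{\lfloor k/l\rfloor+1}(P).$$
Suppose also that $l\ge2$ and that the ground set of $P$ is not dissenting. Then the bound holds, with $\lfloor (k-1)/(l-1)\rfloor$ in place of $\lfloor k/l\rfloor$, even if representation is required only for claims $(S,T)$ in which $S$ as a whole approves $T$.

For any one slate size, a single scheme comes close to this bound for all patterns together.

**Theorem 2 (Sufficiency for one slate size).** Fix $1\le l\le k$ and $0<\varepsilon\le1$, and let $c_\varepsilon=432\,\varepsilon^{-2}\ln(6/\varepsilon)$. The scheme of all $(P,n,l)$ with this $l$ and
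$$\frac{|P|}{n}\ >\ (1+\varepsilon)\,Q_{k/(c_\varepsilon l)}(P)$$
is $k$-satisfiable.

Take $\varepsilon=1$ and apply Proposition 1. The sufficient share is then at most $4c_1$ times the necessary one. This constant is large, but it does not depend on the pattern, $n$, $k$ or $l$.

For panels, the quota can be found exactly.

**Proposition 3 (Panels).** Let $1\le l\le k$, $n\ge m$ and $K=\lfloor k/l\rfloor$, and suppose that $m$ divides $Kd$. The scheme $\{(tP_{m,d},tn,l):t\ge1\}$ is $k$-satisfiable if
$$\frac mn>\frac dm+\frac{1-d/m}{K+1},$$
and is not $k$-satisfiable if the reverse strict inequality holds.

We next allow claims of different sizes in the same election.

**Theorem 3 (Sufficiency for all slate sizes).** Let $0<\varepsilon\le1$, $K^*\ge1$ and $\Lambda=12\varepsilon^{-2}\ln(1+4K^*/\varepsilon)$. The scheme of all $(P,n,l)$ with $l\le k$ and
$$\frac{|P|}{n}\ \ge\ (1+\varepsilon)\,Q_{\min(K^*,\,k/(\Lambda l))}(P)$$
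is $k$-satisfiable.

For $K^*=k$ and fixed $\varepsilon$, the subscript is $k/(\Lambda l)$ with $\Lambda=O(\log k)$. The logarithm cannot be removed, even if $1+\varepsilon$ is replaced by any larger constant.

**Theorem 4 (The logarithm is necessary).** Let $M\ge2$ be an integer and let $\Lambda\ge1$. Suppose that the scheme of all $(P,n,l)$ with $l\le k$ and $|P|/n\ge M\,Q_{k/(\Lambda l)}(P)$ is $k$-satisfiable. Then
$$\Lambda\ \ge\ \frac{\lfloor\log_{4M}(k/\Lambda)\rfloor}{12M}.$$
In particular, $\Lambda=\Omega(\log k)$ for fixed $M$.

For a fixed pattern and a growing committee, the necessary and sufficient shares meet.

**Theorem 5 (Sharp threshold).** Let $P$ be a pattern and let $n\ge|P|$.

1. If $|P|/n<Q_\infty(P)$, then for all $k$ and $l$, no $k$-satisfiable scheme contains $(P,n,l)$.
2. If $|P|/n>Q_\infty(P)$, then there is $c>0$ such that, for every $k$, the scheme $\{(tP,tn,l):t\ge1,\ 1\le l\le ck\}$ is $k$-satisfiable.

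In the second part, any finite collection of such pairs $(P,n)$ can be served by one scheme, with a common $c$.

*For groups made of consultations with four residents, the threshold is $5/9$. A share of $55\%$ can never be guaranteed a seat. A share of $56\%$ can be guaranteed a number of seats linear in $k$, provided that the agreed slate is that long.*

### 4.4 Existence results alongside ordinary JR

Theorems 2 and 3 charge unanimous groups more than their usual quota. If the usual quota is to be kept exactly, the residue becomes the relevant quantity.

**Theorem 6 (Existence for ResEJR).** Every profile has a winner set providing ResEJR.

**Theorem 7 (Maximality of ResEJR).** Let $\mathcal E$ be a scheme and let $0<q<1$. Suppose that every profile with $k$ winners has a winner set providing both $\mathcal E$-JR and JR at quota $q$. Then every $(P,n,l)\in\mathcal E$ with $2\le l\le k$ and $|P|<n$ satisfies
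$$\mathrm{res}_{k+1-l}(P)\ \ge\ \big(1-(k+1-l)q\big)\,n.$$

For Droop-JR, the right-hand side is $l\,n/(k+1)$. Thus ResEJR already includes every such triple, apart from cases of equality.

By (F2), ArgJR implies JR at quota $1/k$, for which the right-hand side is $(l-1)n/k$. Requiring only ArgJR therefore lowers the necessary residue by less than one Hare quota.

## 5 Conclusions

Agreement that arises only through pooled arguments can be guaranteed representation. For cohesion notions that depend on dissent patterns and respect replication, the required population share is governed by a harmonic mean over dissenting subgroups. This description is exact as the committee grows, and is accurate up to a constant factor for every committee size and any one slate size. If Droop-JR must hold as well, the residue gives the boundary for claims to two or more seats by less than the whole electorate.

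The exact quota for a general pattern and a fixed $k$ remains open. It would also be useful to identify classes of ballots for which the winner sets can be found efficiently, and to learn how much the thresholds fall when the number of candidates is limited.

## Appendix: Proofs

The auxiliary lemmas are in A3. They do not depend on A1 or A2 and can be read first. Lemmas 1 and 2 supply the profiles for the impossibility results. Lemma 3 describes the greedy rule. Lemmas 4 and 5 are used for Theorem 2.

### A1 Proofs of Propositions

**Proof of Proposition 1.** Dissenting sets of $tP$ are chosen independently in the $t$ copies, and the polytope of $tP$ is the product of $t$ copies of $\mathrm{conv}(D)$. Both minimisations therefore split over the copies. This proves item 1.

Item 2 follows from $\min(x,K)/c\le\min(x,K/c)\le\min(x,K)$.

For item 3, $\omega_K$ is non-decreasing in $K$ and at most $\omega_\infty$. Take minimisers for $K=1,2,\dots$ and a subsequence converging to some $p\in\mathrm{conv}(D)$. For each finite $L$, continuity gives $\lim_K\omega_K\ge\sum_v\min(1/p_v,L)$. Letting $L\to\infty$ gives $\lim_K\omega_K\ge\omega_\infty$. ∎

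**Proof of Proposition 2.** In an encoded approval profile, a coalition approves exactly the candidates approved by all its members. Hence a set is $l$-represented if and only if one of its members approves $l$ winners.

Let $S_T$ be the set of members of $S$ who approve all of $T$. The dissenting sets are the subsets of $S\setminus S_T$, so every residue equals $|S_T|$. Thus $(S,T)$ is a claim exactly when $|S_T|>|T||V|/(k+1)$. Since representing $S_T$ also represents $S$, the equivalence follows.

In any profile, the residue of a unanimous pattern is its size. Voters who leave a candidate unattacked approve it individually, which gives Droop-JR. The other two implications follow from (F2), (F1) and $l/k>l/(k+1)$. ∎

**Proof of Proposition 3.** Suppose that a profile has claims. Then $|V|=tn$ for some $t$. Every claiming group has $tm$ members, and its dissenting sets have at most $td$ members.

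Run the rule of Lemma 3. Suppose it selects at least $K+1$ claims, and let $f(v)$ count how many of the first $K+1$ groups contain $v$. The standard Johnson-type count, using Cauchy–Schwarz, gives
$$\frac{((K+1)tm)^2}{tn}\le\sum_vf(v)^2\le(K+1)tm+(K+1)K\,td .$$
Hence $m/n\le(1+Kd/m)/(K+1)$, which is the stated threshold. Above it, at most $K$ slates are selected, and they fit into $k$ seats.

Conversely, place the $m$ members on a cycle and take $K$ consecutive arcs of length $d$. These dissenting sets cover each member exactly $Kd/m$ times. Inequality (1) in the proof of Theorem 1 shows that satisfiability requires $n\le m(K+1)/(1+Kd/m)$. ∎

### A2 Proofs of Theorems

**Proof of Theorem 1.** Write $P=(Z,D)$ and $K=\lfloor k/l\rfloor$. Take any $I_1,\dots,I_K\in D$, and let $d(v)$ count the indices $j$ with $v\in I_j$. We first prove
$$n\le H:=\sum_{v\in Z}\frac{K+1}{1+d(v)}.\tag{1}$$

Suppose that $H<n$. Choose a multiple $u$ of $K!$ so large that $t=u-k|P|$ is positive and $uH\le tn$. Take the $K+1$ layers of Lemma 2, and add voters outside all layers until $|V|=tn$. Give the layers disjoint slates $T_0,\dots,T_K$ of size $l$. Apply Lemma 1, treating each copy of $P$ in layer $i$ as a cell with slate $T_i$.

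Let $W$ be any winner set. Since $(K+1)l>k$, some $T_i$ is not contained in $W$. The cells whose roots lie in $W$ contain at most $k|P|$ voters in total. So at least $t$ cells of layer $i$ avoid all these voters. Let $S$ be the union of $t$ such cells. Then $\mathrm{pat}(S,T_i)=tP$, and $(S,T_i)$ is an $\mathcal E$-claim.

A coalition $X\subseteq S$ approves no objection and no elected root. It approves no member of $T_j$ for $j\ne i$, because it meets every cell of layer $j$ in a dissenting set. Hence $W\cap B^\forall_X\subseteq W\cap T_i$, which has fewer than $l$ members. This contradicts satisfiability and proves (1).

Now fix $p\in\mathrm{conv}(D)$. Draw $I_1,\dots,I_K$ independently from a distribution on $D$ with marginals $p$. Then $d(v)$ is binomial, and for $p_v>0$,
$$\mathbb E\,\frac{K+1}{1+d(v)}=\frac{1-(1-p_v)^{K+1}}{p_v}\le\min\Big(\frac1{p_v},K+1\Big).$$
For $p_v=0$ the expectation is $K+1$. Taking expectations in (1) and minimising over $p$ gives $n\le\omega_{K+1}(P)$, as required.

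For the second statement, let $K=\lfloor(k-1)/(l-1)\rfloor$. It again suffices to prove (1), so suppose that $H<n$. Take the layers of Lemma 2 with $u=K!$, and pad the electorate to $un$ voters. Give the layers disjoint slates $T_i'$ of size $l-1$, and use the single-root version of Lemma 1.

Let $S_i$ be the union of layer $i$, and let $T_i=T_i'\cup\{r\}$. By (c′), we have $\mathrm{pat}(S_i,T_i)=uP$. Since $Z\notin D$, the whole of $S_i$ approves $T_i$. Also by (c′), coalitions in $S_i$ approve nothing outside $T_i$. Representing every $S_i$ therefore needs $1+(K+1)(l-1)>k$ winners, a contradiction. ∎

**Proof of Theorem 2.** Fix a profile, and let $n=|V|$ and $K=k/(c_\varepsilon l)$. We may assume that there is a claim. Every claim $(S,T)$ satisfies $\omega_K(\mathrm{pat}(S,T))>(1+\varepsilon)n$. Assign to it a vector from Lemma 4 with $A=(1+\varepsilon)n$.

Apply Lemma 5 to these vectors with $M=2K$. We obtain claims $(S_1,T_1),\dots,(S_m,T_m)$, with vectors $y^1,\dots,y^m$, and a mixture $z=\sum_iw_iy^i$ with $w_i\ge0$ and $\sum_iw_i\le1$. Their number satisfies
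$$m\le216\cdot2K\,\varepsilon^{-2}\ln(6/\varepsilon)=k/l.$$
So some winner set $W$ contains all the $T_i$.

Suppose that $W$ fails to $l$-represent $S$ for a claim $(S,T)$ with vector $y$. Then no coalition in $S$ approves all of any $T_i$. Thus $S\cap S_i$ is dissenting in $\mathrm{pat}(S_i,T_i)$ for each $i$. Lemma 4(i) gives $y^i(S)\le1$ for each $i$, and hence $z(S)\le1$. Lemma 4(ii) now gives
$$\sum_{v\in S}\min(y_v/z_v,2K)>(1+\varepsilon)n,$$
which contradicts Lemma 5. ∎

**Proof of Theorem 3.** Fix a profile and let $n=|V|$. A claiming group $S$ is not itself dissenting. Otherwise the all-ones vector would give $\omega_K\le|S|\le n$ for every $K$.

So Lemma 3 applies. Let it select $(S_1,T_1),\dots,(S_m,T_m)$, with dissenting families $D_i$ and slate sizes $l_i$. We must show that $\sum_il_i\le k$. Put
$$K_i=\min\Big(K^*,\frac k{\Lambda l_i}\Big),\qquad\theta_i=\frac{\varepsilon}{4K_i},\qquad\beta=\frac{\varepsilon}{4K^*}\le\theta_i.$$

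Define vectors in $[0,1]^V$ backwards by
$$p^m=0,\qquad p^{i-1}=\frac{p^i+\theta_i\mathbf 1_{S_i}}{1+\theta_i}.$$
Each $p^i$ is a convex combination of $0$ and the vectors $\mathbf 1_{S_j}$ with $j>i$. By Lemma 3, its restriction to $S_i$ lies in $\mathrm{conv}(D_i)$. Since $p^i_v+\beta+\theta_i\le(1+\varepsilon/2)\max(p^i_v,1/K_i)$, we get
$$\sum_{v\in S_i}\frac1{p^i_v+\beta+\theta_i}\ge\frac{(1+\varepsilon)n}{1+\varepsilon/2}\ge\Big(1+\frac\varepsilon3\Big)n.$$

Let $\Phi(p)=\sum_{v\in V}\ln(p_v+\beta)$. Coordinatewise, $p^{i-1}+\beta\ge(p^i+\beta+\theta_i\mathbf 1_{S_i})/(1+\theta_i)$. Using $x/(1+x)\le\ln(1+x)\le x$ for $x\ge0$, we obtain
$$\begin{aligned}
\Phi(p^{i-1})-\Phi(p^i)&\ge\sum_{v\in S_i}\ln\Big(1+\frac{\theta_i}{p^i_v+\beta}\Big)-n\ln(1+\theta_i)\\
&\ge\theta_i\Big(\sum_{v\in S_i}\frac1{p^i_v+\beta+\theta_i}-n\Big)\\
&\ge\frac{\varepsilon^2n}{12K_i}\ \ge\ \frac{\varepsilon^2n\Lambda}{12}\cdot\frac{l_i}k .
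\end{aligned}$$
On the other hand, $\Phi(p^0)-\Phi(p^m)\le n\ln(1+1/\beta)=\varepsilon^2n\Lambda/12$. Summing over $i$ gives $\sum_il_i\le k$. ∎

**Proof of Theorem 4.** Let $\rho=4M$ and $J=\lfloor\log_\rho(k/\Lambda)\rfloor$. We may assume that $J\ge1$. For $0\le b<J$, let $l_b=\lfloor k/(\Lambda\rho^{b+1})\rfloor\ge1$. Then $l_b\ge k/(2\Lambda\rho^{b+1})$. Since $\rho$ is an integer, $l_{b+1}\le l_b/\rho$ whenever $b+1<J$.

*Construction.* Let $\Gamma=\prod_{b=0}^{J-1}\{1,\dots,\rho^b\}$, and let $V$ consist of $2k$ disjoint copies of $\Gamma$. For each $b$ and each $1\le a\le\rho^b$, create a new slate $T_{b,a}$ of size $l_b$.

In each copy of $\Gamma$, make $Z=\{x:x_b=a\}$ a cell of *layer* $b$, with slate $T_{b,a}$. Its dissenting sets are its subsets of size at most $|Z|/\rho^{b+1}$. A cell of a layer $b'>b$ meets $Z$ in at most $|Z|/\rho^{b'}$ voters, and hence in a dissenting set. Apply Lemma 1 to these cells.

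Every point $p$ in the polytope of a layer-$b$ cell has average coordinate at most $\rho^{-b-1}$. The inequality between the arithmetic and harmonic means gives
$$\sum_{v\in Z}\min\Big(\frac1{p_v},\rho^{b+1}\Big)\ge\sum_{v\in Z}\frac1{p_v+\rho^{-b-1}}\ge\frac{|Z|\rho^{b+1}}2=2M|\Gamma|.\tag{2}$$

*Counting winners.* Let $W$ satisfy the scheme. Choose $k$ copies of $\Gamma$ in which no cell has its root in $W$. Let $S_{b,a}$ be the union of the cells with slate $T_{b,a}$ in these copies. We have $k/(\Lambda l_b)\ge\rho^{b+1}$, so (2) and Proposition 1 give
$$\omega_{k/(\Lambda l_b)}\big(\mathrm{pat}(S_{b,a},T_{b,a})\big)\ge2Mk|\Gamma|=M|V|.$$
Thus $(S_{b,a},T_{b,a})$ is a claim, and some coalition $X\subseteq S_{b,a}$ approves at least $l_b$ winners.

None of these winners is a root or an objection. None belongs to a slate of a layer before $b$, because $X$ meets the cells of those layers in dissenting sets. In layer $b$, the coalition can approve only $T_{b,a}$. In each later layer it approves at most one slate, and these slates have total size at most $l_b/(\rho-1)\le l_b/3$. Therefore
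$$|W\cap T_{b,a}|\ge\frac23\,l_b\ge\frac k{3\Lambda\rho^{b+1}}.$$
Summing over $a$ and $b$ gives $k\ge Jk/(3\Lambda\rho)$, that is, $\Lambda\ge J/(12M)$.

For the last assertion, either $\Lambda\ge\sqrt k$ or $J\ge\lfloor\frac12\log_\rho k\rfloor$. ∎

**Proof of Theorem 5.** Part 1 follows from Theorem 1, since $Q_K\ge Q_\infty$ for every $K$.

For part 2, Proposition 1 gives $0<\varepsilon\le1$ and $K^*\ge1$ such that $|P|/n\ge(1+\varepsilon)Q_{K^*}(P)$ for each of the finitely many pairs under consideration. Take $\Lambda$ from Theorem 3 and put $c=1/(\Lambda K^*)$, which does not depend on $k$. For $l\le ck$, we have $\min(K^*,k/(\Lambda l))=K^*$. So all the required triples belong to the scheme of Theorem 3. ∎

**Proof of Theorem 6.** Let $n=|V|$. A claiming group has positive residue, so it is not itself dissenting, and Lemma 3 applies. Let the selected claims be $(S_i,T_i)$, with $l_i=|T_i|$.

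Suppose that the sizes $l_i$ sum to more than $k$. Let $m$ be the first index with $l_1+\dots+l_m\ge k+1$. For $i<m$,
$$m-i\le1+\sum_{i<j<m}l_j\le k+1-l_i,$$
and $m-i\le k+1-l_i$ also holds for $i=m$.

Hence $U_i=S_i\setminus\bigcup_{i<j\le m}S_j$ is obtained from $S_i$ by deleting at most $k+1-l_i$ dissenting sets. It follows that $|U_i|>l_in/(k+1)$. The sets $U_1,\dots,U_m$ are disjoint, yet their sizes sum to more than $n$, a contradiction. So the selected slates fit into a winner set. ∎

**Proof of Theorem 7.** Write $P=(Z,D)$ and $j=k+1-l$, and suppose that the inequality fails. Since $D$ is closed under subsets, we can split $Z$ into disjoint, possibly empty sets $I_0,\dots,I_{j-1}\in D$ and a remainder $R$ with $n-|R|>jqn$.

Choose a large $t$ such that $j$ divides $t+k$, and
$$(t+k)|P|\le tn,\qquad\Big\lfloor\frac{tn-(t+k)|R|}j\Big\rfloor-k|P|>q\,tn.\tag{3}$$
The first inequality is achievable because $|P|<n$, and the second because $n-|R|>jqn$.

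Take $tn$ voters containing $t+k$ disjoint copies of $P$. Make each copy a cell, all with the same slate $T$ of size $l$. Form disjoint sets $G_0,\dots,G_{j-1}$ as follows. From cell number $a$, put the copy of $I_{(i+a)\bmod j}$ into $G_i$. Then distribute the voters outside the cells as evenly as possible. Each $G_i$ has at least $\lfloor(tn-(t+k)|R|)/j\rfloor$ members and meets every cell in a dissenting set. Apply Lemma 1, with a candidate $e_i$ for each $G_i$.

Let $W$ provide both axioms. Call a cell *spoiled* if its root is in $W$. At most $k$ cells are spoiled.

By (3), more than $q|V|$ members of $G_i$ lie outside the spoiled cells, and they all leave $e_i$ unattacked. The only possible winner that a coalition of these voters can approve is $e_i$. Hence $e_i\in W$ for every $i$.

Let $S$ be the union of $t$ unspoiled cells. Then $(S,T)$ is an $\mathcal E$-claim, so some coalition $X\subseteq S$ approves at least $l\ge2$ winners. If $X\subseteq G_i$, it would approve only one winner. So $X$ approves no $e_i$, and all the winners it approves lie in $T$. Thus $T\subseteq W$, and $|W|\ge j+l=k+1$, a contradiction. ∎

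### A3 Claims and Proofs of Auxiliary Lemmas

A *cell* is a pattern $(Z,D)$ with $Z\subseteq V$, together with a slate.

**Lemma 1 (Cell gadgets).** Take a finite family of cells in which any two slates are equal or disjoint, and distinct cells with the same slate have disjoint voter sets. Take also finitely many sets $G_i\subseteq V$, possibly none.

There are ballots whose candidates are the slate members, one *root* per cell, one candidate $e_i$ per set $G_i$, and some *objections*, such that the following hold for every coalition $X$.

- (a) $X$ approves no objection.
- (b) $X$ approves the root of a cell $(Z,D)$ if and only if $X\subseteq Z$. It approves $e_i$ if and only if $X\subseteq G_i$. No member of $G_i$ attacks $e_i$.
- (c) $X$ approves a given member of a slate $T$ if and only if $X\subseteq Z$ and $X\notin D$ for some cell $(Z,D)$ with slate $T$.

In particular, a union of $t$ cells with slate $T$, each a copy of $P$, has pattern $tP$ for $T$.

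There is also a version with a single root $r$, approved by every coalition, in which (a) holds and (c) is replaced by:

- (c′) $X$ approves a given member of $T$ if and only if $X$ lies in the union of the cells with slate $T$, and $X\cap Z\notin D$ for every such cell $(Z,D)$ that $X$ meets.

**Proof.** For each cell $\gamma=(Z,D)$, create a root $r_\gamma$ and an objection $b_{\gamma,I}$ for every $I\in D$. Voter $v$ draws self-attacks on:

- every objection;
- the root of every cell that does not contain $v$;
- every $e_i$ with $v\notin G_i$;
- all members of every slate none of whose cells contains $v$.

In addition, for each cell $\gamma=(Z,D)$ containing $v$ and each $I\in D$, the voter draws an attack from $b_{\gamma,I}$ to every member of the slate of $\gamma$. If $v\notin I$, the voter also draws $r_\gamma\to b_{\gamma,I}$.

Self-attacking candidates are never approved and unattacked candidates always are. This proves (a) and (b).

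Suppose that $X$ approves $c\in T$. Since $c$ has no self-attack in the pooled ballot, $X$ meets a cell $\gamma=(Z,D)$ with slate $T$. Every $b_{\gamma,I}$ then attacks $c$, and only $r_\gamma$ can defend $c$ against it. So $r_\gamma$ is approved, which gives $X\subseteq Z$. Also, for each $I\in D$, some member of $X$ lies outside $I$. Thus $X\notin D$.

Conversely, suppose that $X\subseteq Z$ and $X\notin D$. The attackers of $c$ are exactly the objections $b_{\gamma,I}$. Since $D$ is closed under subsets, $X$ is contained in no $I\in D$. So the approved root $r_\gamma$ attacks all these objections, and $c$ is approved.

For the second version, replace all roots by one candidate $r$ that nobody attacks. Then $c\in T$ is approved exactly when it has no self-attack and $r$ attacks every objection of every cell with slate $T$ that $X$ meets. This is (c′). ∎

**Lemma 2 (Interlocking layers).** Let $P=(Z,D)$, let $K\ge0$, and let $I_1,\dots,I_K\in D$. Put
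$$d(v)=|\{j:v\in I_j\}|,\qquad H=\sum_{v\in Z}\frac{K+1}{1+d(v)}.$$
For every positive multiple $u$ of $K!$, there is a set of $uH$ voters carrying $K+1$ *layers*, each consisting of $u$ disjoint copies of $P$. The union of any layer meets each copy in any other layer in a dissenting set of that copy.

**Proof.** Number the layers $0,\dots,K$. For each layer $i$ and each bijection $\pi:\{1,\dots,K\}\to\{0,\dots,K\}\setminus\{i\}$, take $u/K!$ formal copies of $Z$. In such a copy, give the position corresponding to $v$ the *type*
$$\{i\}\cup\{\pi(j):v\in I_j\}.$$

Let $A\subseteq\{0,\dots,K\}$ have size $a+1$. For $i\in A$, the number of positions of type $A$ in layer $i$ is
$$N_A=\frac u{K!}\cdot|\{v:d(v)=a\}|\cdot a!\,(K-a)!.$$
This number does not depend on $i$. Create $N_A$ voters of type $A$. For each $i\in A$, assign them bijectively to the positions of type $A$ in layer $i$.

The copies within each layer are disjoint. A voter of type $A$ fills $|A|$ positions, so the number of voters is $(K+1)u\sum_v1/(1+d(v))=uH$.

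Finally, consider a copy in layer $i$ with bijection $\pi$. Its voters who also belong to a layer $i'\ne i$ are those whose type contains $i'$. They form its copy of $I_{\pi^{-1}(i')}$, which is dissenting. ∎

**Lemma 3 (Greedy selection).** Suppose that for every claim $(S,T)$ in a profile, $S$ is not dissenting in $\mathrm{pat}(S,T)$. Start with $W=\emptyset$. While there is a claim $(S,T)$ such that $W$ does not $|T|$-represent $S$, select one with $|T|$ largest and add $T$ to $W$.

This process terminates with all claims met. The selected claims $(S_1,T_1),(S_2,T_2),\dots$ have the property that $S_i\cap S_j$ is dissenting in $\mathrm{pat}(S_i,T_i)$ whenever $i<j$.

**Proof.** A selected claim is met once its slate is added, and a met claim stays met. So the process terminates and the sizes $|T_i|$ are non-increasing. Suppose that $i<j$ and that some coalition in $S_i\cap S_j$ approves all of $T_i$. Then $S_j$ is $|T_j|$-represented after step $i$, and its claim cannot be selected later. ∎

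**Lemma 4 (Dual weights).** Let $P=(S,D)$ with $S\subseteq V$, let $0<K<\infty$, and let $A<\omega_K(P)$. There is $y\in\mathbb R_{>0}^V$ such that:

- (i) $y(X)\le1$ for every $X\subseteq V$ with $X\cap S\in D$;
- (ii) $\sum_{v\in S}\min(y_v/z_v,2K)>A$ for every $z\in\mathbb R_{\ge0}^V$ with $z(S)\le1$.

**Proof.** Define $g(s)=2K-K^2s$ for $0\le s\le1/K$, and $g(s)=1/s$ for $s\ge1/K$. This function is convex and continuously differentiable, with $g'<0$, and
$$\min(1/s,K)\le g(s)\le\min(1/s,2K).$$

Let $p^*$ minimise $F(p)=\sum_{v\in S}g(p_v)$ over $\mathrm{conv}(D)$. Since $F(p^*)\ge\omega_K(P)>A$, there is $\eta>0$ with $F(p^*)-\eta>A$. Put $x_v=-g'(p^*_v)$ for $v\in S$, and $x_v=\eta/|V|$ otherwise. Let
$$\lambda=\eta+\sum_{v\in S}x_vp^*_v,\qquad y=x/\lambda.$$

First-order optimality of $p^*$ gives $x(I)\le\sum_{v\in S}x_vp^*_v$ for every $I\in D$. Together with $x(V\setminus S)\le\eta$, this proves (i).

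For (ii), put $p_v=z_v/y_v$ for $v\in S$. Then $\sum_{v\in S}x_vp_v=\lambda z(S)\le\lambda$. By convexity of $F$ on $\mathbb R^S_{\ge0}$,
$$\sum_{v\in S}\min(y_v/z_v,2K)\ge F(p)\ge F(p^*)-\sum_{v\in S}x_v(p_v-p^*_v)\ge F(p^*)-\eta>A.\qquad∎$$

**Lemma 5 (Sparse mixtures).** Let $Y\subseteq\mathbb R_{>0}^V$ be finite and non-empty, let $M>0$, and let $0<\varepsilon\le1$. There is a non-negative combination $z$ of at most $216M\varepsilon^{-2}\ln(6/\varepsilon)$ members of $Y$, with coefficients summing to at most $1$, such that
$$\sum_{v\in V}\min(y_v/z_v,M)\le(1+\varepsilon)|V|\qquad\text{for every }y\in Y.$$

**Proof.** Let $\delta=\varepsilon/6$ and $n=|V|$. For the first two steps, fix $U\subseteq V$ and $L>1$.

*Step 1: an equilibrium.* For a distribution $\mu$ on $Y$ and a voter $v\in U$, let $r_v(\mu)$ be the solution $r>0$ of
$$\mathbb E_{y\sim\mu}\min(y_v/r,L)=1.$$
The left-hand side is continuous and non-increasing in $r$. It is at least $1$ at $r=\min_{y\in Y}y_v$ and at most $1$ at $r=\max_{y\in Y}y_v$. It is strictly decreasing wherever it is below $L$. So there is a unique solution, lying in a fixed compact interval. The map $\mu\mapsto r_v(\mu)$ has a closed graph and is therefore continuous.

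Let $f_y(\mu)=\sum_{v\in U}\min(y_v/r_v(\mu),L)-|U|$. By construction, $\sum_y\mu_yf_y(\mu)=0$. Following Nash (1951), apply Brouwer's theorem to the map
$$\mu_y\longmapsto\frac{\mu_y+f_y(\mu)^+}{1+\sum_{y'}f_{y'}(\mu)^+},$$
where $a^+=\max(a,0)$.

At a fixed point, $\mu_y\sum_{y'}f_{y'}(\mu)^+=f_y(\mu)^+$ for every $y$. If the sum were positive, then $f_y(\mu)>0$ throughout the support of $\mu$, which is impossible. Writing $r_v=r_v(\mu)$ for this fixed point, we have
$$\sum_{v\in U}\min(y_v/r_v,L)\le|U|\qquad\text{for every }y\in Y.\tag{4}$$

*Step 2: sampling.* Draw
$$m=\lceil4L\delta^{-2}\ln(1/\delta)\rceil\le5L\delta^{-2}\ln(1/\delta)$$
vectors independently from $\mu$, and let $\bar z$ be their average.

For fixed $v\in U$ and $y\sim\mu$, the variable $\xi=\min(y_v/r_v,L)$ is non-negative, with $\mathbb E\xi=1$ and $\mathbb E\xi^2\le L$. Hence $\mathbb Ee^{-\theta\xi}\le\exp(-\theta+\theta^2L/2)$ for $\theta\ge0$. Since $y_v\ge r_v\xi$, Markov's inequality with $\theta=\delta/L$ gives
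$$\Pr\big[\bar z_v<(1-\delta)r_v\big]\le\exp\Big(-\frac{m\delta^2}{2L}\Big)\le\delta^2.$$
So for some sample, the set $U'$ of voters with $\bar z_v<(1-\delta)r_v$ has size at most $\delta^2|U|$. By (4),
$$\sum_{v\in U\setminus U'}\min(y_v/\bar z_v,L)\le\frac{|U|}{1-\delta}\qquad\text{for every }y\in Y.\tag{5}$$

*Step 3: recursion.* Let $\sigma\ge0$ be the least integer with $\delta^\sigma M\le1$, and let $U_0=V$. For $s=0,\dots,\sigma-1$, apply Steps 1 and 2 with $U=U_s$ and $L=\delta^sM>1$. This gives an average $\bar z^s$ and a set $U_{s+1}=U'$. Thus $|U_s|\le\delta^{2s}n$ for all $s\le\sigma$. Put
$$z=\sum_{s<\sigma}(1-\delta)\delta^s\,\bar z^s.$$
The coefficients sum to at most $1$. Since $\delta\le1/6$, the number of vectors used is at most
$$\frac{5M\delta^{-2}\ln(1/\delta)}{1-\delta}\le216M\varepsilon^{-2}\ln(6/\varepsilon).$$

Fix $y\in Y$. For $s<\sigma$ and $v\in U_s\setminus U_{s+1}$,
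$$\min(y_v/z_v,M)\le\frac{\min(y_v/\bar z^s_v,\ \delta^sM)}{(1-\delta)\delta^s}.$$
By (5), these voters contribute at most $\delta^sn/(1-\delta)^2$ in total. The voters in $U_\sigma$ contribute at most $M\delta^{2\sigma}n\le\delta^\sigma n$. Summing the geometric series gives
$$\sum_{v\in V}\min(y_v/z_v,M)\le\frac n{(1-\delta)^3}\le\frac n{1-\varepsilon/2}\le(1+\varepsilon)n.\qquad∎$$
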